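# Projected Stochastic Approximation on Tame Sets without a Constraint Qualification: Limiting Normals and Generic Convergence to Local Minima

Claude

*Autonomous unpublished manuscript*

The algorithm $X_{n+1}\in\pi_G(X_n+a_nY_n)$ is treated when $G$ is an arbitrary compact semialgebraic (more generally, tame) set. The observations $Y_n$ are bounded. They can be discontinuous in the iterate and driven by state dependent noise, provided that they average to a continuous field $\bar h$. Under a condition on the support of the noise, the limit paths satisfy $\dot x\in\bar h(x)-N_G(x)$, where $N_G$ is the limiting normal cone and no convex hull is taken. The condition allows small, degenerate or discrete noise. For nondegenerate Markov noise with a Lipschitz solution of the Poisson equation, it is met by averaging a fixed number of observations, determined by the noise alone. If, in addition, $-\bar h$ is the gradient of a $C^3$ function, the noise is nondegenerate and the gains are of the usual square summable type, then for almost every linear perturbation of the objective the iterates converge w.p.1 to a strict local minimum. Two examples show that neither the support condition nor the perturbation can be dropped.

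## 1. INTRODUCTION

References [1, 2] analyze the projection algorithm

$$X_{n+1}\in\pi_G(X_n+a_nY_n),\qquad X_n\in G\subset R^r,\tag{1.1}$$

where $\pi_G(y)$ is the set of points of $G$ nearest to $y$, and the observation $Y_n$ has local average $\bar h(X_n)$. In [1], $Y_n=h(X_n,\xi_n)$, where $h$ can be discontinuous and $\{\xi_n\}$ state dependent. The iterates follow a projected differential equation and, for gradient problems, approach the Kuhn–Tucker points. The set $G$ need not be convex, but the gradients of the active constraints must be linearly independent.

This qualification fails for sparse vectors, matrices of bounded rank, complementarity constraints and sets with reentrant corners. Near a point $x$, the reflection terms in (1.1) are close to the limiting normal cone $N_G(x)$. Averaging them gives

$$\dot x\in\bar h(x)-\overline{\operatorname{conv}}\,N_G(x),\tag{1.2}$$

and a convergence theory for tame sets has been built on (1.2) in [3]. But the convex hull can destroy all information. At the origin of the set of vectors with at most $k$ nonzero entries, $0<k<r$, the cone $N_G$ consists of the vectors with at least $k$ zero entries, and its convex hull is $R^r$. So (1.2) has an equilibrium there for every $\bar h$.

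We show that, for compact tame $G$ and bounded noise whose support satisfies (A4) below, the convex hull can be removed:

$$\dot x\in\bar h(x)-N_G(x).\tag{1.3}$$

The field $\bar h$ need not be a gradient. From (1.3) we obtain, for smooth objectives and nondegenerate noise, w.p.1 convergence to a strict local minimum after almost every linear perturbation.

Without noise, the projected gradient method with a line search behaves well on every closed set [4]. Approximate limiting stationarity is also known when the variance is driven to zero [5]. For persistent noise, Davis, Drusvyatskiy and Jiang [6] proved generic convergence to local minima under Clarke regularity (see also [7]). They conjectured that the subgradient method does not need this regularity, but the conjecture is false for noise uniform on a ball [8, 9]. Theorem 3 shows that its analogue for the projection method with a smooth objective is true, for that same noise and any radius.

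The closest earlier work is that of Li and Hu [8]. For the unconstrained subgradient method on a tame Lipschitz function, they show that independent noise with an everywhere positive density prevents convergence to any prescribed point which is not limiting critical. They leave the avoidance of saddles open. Our Sections 3 and 4 share their outline: magnify by $1/a_n$, pass to a stationary limit, split off the directions of translation invariance, and prove escape in the remaining directions. The use of stationary limits for state dependent noise goes back to [10]. The main new steps are an escape argument for bounded and possibly discrete noise, and the identification of the velocity of the limit paths. Section 5 adapts the generic geometry of [11] and the reduction to a manifold of [6, 7].

Section 2 states the basic theorem, which is proved in Sections 3 and 4. Local minima are treated in Section 5, and state dependent noise and observation averaging in Section 6. Section 7 gives the examples, and Section 8 deals with gains that are not square summable.

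## 2. THE PROJECTION METHOD

*Notation.* A vector $\nu$ is a *proximal normal* to a closed set $\Gamma$ at $z$ if $z\in\pi_\Gamma(z+t\nu)$ for some $t>0$. The cone $N_G(x)$ consists of the limits of proximal normals to $G$ at points tending to $x$; see [12].

A set or function is *tame* if it is definable in a fixed o-minimal expansion of the real field. The reader can take this to mean semialgebraic. We use the following facts.

**(T1)** [13] A tame family of nonempty sets has a tame selection. A tame real function of one variable is $C^1$ and monotone for large arguments. A tame function on a tame set $A$ is continuous off a tame set of dimension less than $\dim A$, and $\dim(\bar A\setminus A)<\dim A$.

**(T2)** [14] A Hausdorff limit of members of a bounded tame family of compact sets is tame.

**(T3)** [15] For each $s$, a compact tame set $G$ is a finite disjoint union of tame $C^s$ manifolds (strata) with the following property. Near any point of a stratum $M$,

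$$|P_{T_xM}\,\nu|\le C|x-y|\,|\nu|\tag{2.1}$$

whenever $x\in M$, $y\in G$, and $\nu$ is orthogonal to the stratum through $y$. Here $P_{T_xM}$ is the orthogonal projection onto the tangent space.

Fix such a stratification with $s\ge\max(r,4)$. A proximal normal is orthogonal to the stratum through its base point. Hence (2.1) gives

$$N_G(x)\perp T_xM,\qquad x\in M.\tag{2.2}$$

*Assumptions.* The $X_n$ are adapted to a filtration $\{\mathcal F_n\}$, and $E_n$, $P_n$ denote conditioning on $\mathcal F_n$. Ties in (1.1) can be broken in any adapted way. $K$ is a fixed constant, while the value of $C$ can vary.

**(A1)** The gains are deterministic, $0<a_n\to0$, $\sum a_n=\infty$ and $a_{n+1}/a_n\to1$.

**(A2)** $G$ is compact and tame, $X_0\in G$, and $\bar h$ is continuous on $G$.

**(A3)** $Y_n=\bar h(X_n)+\varepsilon_n+B_n-B_{n+1}+\beta_n$. Here $B_n$ is $\mathcal F_n$-measurable, $\varepsilon_n$ and $\beta_n$ are $\mathcal F_{n+1}$-measurable, $E_n\varepsilon_n=0$, and $\beta_n\to0$ uniformly in $\omega$. Also $|Y_n|$, $|\bar h|$, $|\varepsilon_n|$ and $|B_n|$ are at most $K$.

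**(A4)** There is a $\rho\ge0$ with the following property. For each $\theta>\rho/3$ there is a $p(\theta)>0$ such that, for all large $n$ and all $|y|\le\rho$,

$$P_n\{|Y_n-\bar h(X_n)-y|\le\theta\}\ge p(\theta)\quad\text{w.p.1}.$$

Condition (A3) is the decomposition produced by the perturbed test function method; see Section 6. For independent, identically distributed errors, (A4) says that each point of the ball $|y|\le\rho$ is within $\rho/3$ of their support. The case $\rho=0$ asks only that the support contain the origin. The case $\rho>0$ admits finite supports which miss the origin.

Since $X_n\in G$, we have $|X_{n+1}-X_n|\le2Ka_n$. Put $t_n=\sum_{i<n}a_i$. Let $X^0(\cdot)$ be the piecewise linear function with $X^0(t_n)=X_n$, and set $X^n(t)=X^0(t_n+t)$. These functions are uniformly Lipschitz. A *limit path* is the limit of a subsequence of $\{X^n(\cdot)\}$, uniformly on bounded intervals. It takes its values in $G$.

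**Theorem 1.** *Assume* (A1)–(A4) *and $\sum a_n^2<\infty$. Then, w.p.1, every limit path $x(\cdot)$ satisfies, for almost all $t$,*

$$\dot x\in\bar h(x)-N_G(x),\qquad\langle\bar h(x)-\dot x,\dot x\rangle=0.\tag{2.3}$$

If $G$ also satisfies the qualification of [1], then $N_G(x)$ is the polar of the convex tangent cone, and (2.3) is the projected differential equation of that paper.

**Theorem 2.** *Under the conditions of Theorem 1, let $\bar h=-\nabla H$, where $H$ is $C^1$ on $R^r$. Put $S=\{x\in G:\bar h(x)\in N_G(x)\}$, and suppose that $H(S)$ has empty interior. Then, w.p.1, $H(X_n)$ converges and all limit points of $\{X_n\}$ are in $S$.*

By (2.2) and Sard's theorem on each stratum, the condition on $H(S)$ is automatic if $H$ is $C^r$.

*Proof.* By (2.3), $dH(x(t))/dt=-|\dot x|^2$ along limit paths. Thus a limit path on which $H$ is constant is itself constant, and lies in $S$.

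Suppose that $H(X_n)$ does not converge. Choose $\ell\notin H(S)$ and $\delta>0$ with $\liminf H(X_n)<\ell<\ell+\delta<\limsup H(X_n)$. There are arbitrarily late intervals on which $H(X^0(\cdot))$ goes from $\ell$ to $\ell+\delta$ and stays at or above $\ell$. Take a limit path from their left endpoints. If their lengths stay bounded along a subsequence, then $H$ increases along a limit path, which is impossible. Otherwise $H\equiv\ell$ on the path, so $\ell\in H(S)$, again a contradiction.

Hence $H(X_n)$ converges, and all limit paths are constant points of $S$. Q.E.D.

## 3. THE MAGNIFIED ALGORITHM

We study the sets $(G-X_n)/a_n$. Let $\mathcal C$ be the collection of closed subsets of $R^r$ containing the origin, with the metric

$$D(\Gamma,\Gamma')=\sup_z\frac{|\operatorname{dist}(z,\Gamma)-\operatorname{dist}(z,\Gamma')|}{1+|z|^2}.$$

Convergence in $\mathcal C$ is locally uniform convergence of the distance functions, and $\mathcal C$ is compact [12, Chap. 4]. The relation $z\in\pi_\Gamma(y)$ is closed in $(\Gamma,y,z)$. The set $\lambda(\Gamma-z)$ depends continuously on $\Gamma$, $z\in\Gamma$ and $\lambda>0$.

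Let $\Gamma_j\to\Gamma$, and let $\nu$ be a proximal normal to $\Gamma$ at $z$. Then

$$\text{there are proximal normals }\nu_j\text{ to }\Gamma_j\text{ at points }z_j,\text{ with }(z_j,\nu_j)\to(z,\nu).\tag{3.1}$$

Indeed, for small $t$, $z$ is the only point of $\pi_\Gamma(z+t\nu)$. Take $z_j\in\pi_{\Gamma_j}(z+t\nu)$ and $\nu_j=\nu+(z-z_j)/t$.

Let $\mathcal N(\Gamma)$ be the closure of the cone of all proximal normals to $\Gamma$, at all of its points. Define $L(\Gamma)=\{y:\Gamma+y=\Gamma\}$, and let $Q_\Gamma$ be the orthogonal projection onto $L(\Gamma)^\perp$.

**Lemma 1.** *Let $\Gamma$ be closed and tame, and let $z_j\in\Gamma$.*

(a) *Every limit in $\mathcal C$ of sets $\lambda_j(\Gamma-z_j)$, $\lambda_j>0$, is tame.*

(b) *$L(\Gamma)$ is a linear subspace.*

(c) *If $|Q_\Gamma z_j|\to\infty$ and $\Gamma-z_j\to\Gamma'$, then $\mathcal N(\Gamma')\subset\mathcal N(\Gamma)$ and $L(\Gamma')$ strictly contains $L(\Gamma)$.*

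*Proof.* For (a), map the sets into the unit ball by $y\mapsto y/(1+|y|)$, adjoin the unit sphere, and use (T2).

For (b), $L(\Gamma)$ is a group. If $y\in L(\Gamma)$, then $\{t:ty\in L(\Gamma)\}$ is an infinite tame subgroup of $R$. It contains an interval, so it is $R$.

In (c), (3.1) gives the inclusion of the cones, and $L(\Gamma)\subset L(\Gamma')$ by continuity. By (a), the sets

$$\{z\in\Gamma\cap L(\Gamma)^\perp:\ |z|\ge t,\ D(\Gamma-z,\Gamma')\le1/t\},\qquad t>0,$$

form a tame family. Each contains $Q_\Gamma z_j$ for large $j$. By (T1), there is a tame curve in $\Gamma\cap L(\Gamma)^\perp$ which tends to infinity and along which $\Gamma-z\to\Gamma'$. Also by (T1), its unit tangent has a limit $u\in L(\Gamma)^\perp$.

Parametrize the curve by arc length. Then $z(s+\tau)-z(s)\to\tau u$ as $s\to\infty$. So $\Gamma-z(s+\tau)$ tends both to $\Gamma'$ and to $\Gamma'-\tau u$. Hence $u\in L(\Gamma')$. Q.E.D.

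*Admissible laws.* Fix $v$ with $|v|\le K$. Let $\Omega$ be the compact space of sequences $(\Gamma_k,Y_k,\Delta_k)_{k\ge0}$ with $\Gamma_k\in\mathcal C$, $|Y_k|\le K$ and $|\Delta_k|\le2K$. Let $\mathcal G_k$ be generated by $\Gamma_j$, $j\le k$, and $(Y_j,\Delta_j)$, $j<k$. A law on $\Omega$ is *admissible* if the following hold w.p.1, for all $k$ and $J$.

**(W1)** $\Delta_k\in\pi_{\Gamma_k}(Y_k)$ and $\Gamma_{k+1}=\Gamma_k-\Delta_k$.

**(W2)** $\big|E[\sum_{j=k}^{k+J-1}(Y_j-v)\mid\mathcal G_k]\big|\le2K$.

**(W3)** $P\{|Y_k-v-y|\le\theta\mid\mathcal G_k\}\ge p(\theta)$ for each rational $\theta>\rho/3$ and each $|y|\le\rho$.

By approximation and Fatou's lemma, (W3) follows from its validity for a countable dense set of $y$, and it extends to $\mathcal G_k$-measurable $y$.

Conditions (W2) and (W3) can be tested against nonnegative continuous functions of the past, and the event in (W3) is closed. Hence the admissible laws form a convex, weakly compact set. Admissibility is preserved by conditioning on an event in $\mathcal G_k$ and then shifting by $k$. Since there are only countably many conditions, it is also preserved by conditioning on $\Gamma_0=\Gamma$, for almost all $\Gamma$.

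Put $Z_k=\sum_{j<k}\Delta_j$. Then $\Gamma_k=\Gamma_0-Z_k$ and $Z_{k+1}\in\pi_{\Gamma_0}(Z_k+Y_k)$. If $\Gamma_0$ is tame and $Q=Q_{\Gamma_0}$, then $\Gamma_0$ is the sum of $L(\Gamma_0)$ and a subset of its orthogonal complement. Therefore

$$(I-Q)\Delta_k=(I-Q)Y_k,\qquad QZ_{k+1}\in\pi_{\Gamma_0}(QZ_k+QY_k).\tag{3.2}$$

**Lemma 2.** *Under a stationary admissible law with $\Gamma_0$ tame w.p.1, we have $\liminf|QZ_k|<\infty$ w.p.1, and*

$$E\Delta_0=E(v-Qv).\tag{3.3}$$

*Proof.* By Poincaré's recurrence theorem, w.p.1 there are $k_j\to\infty$ with $\Gamma_0-Z_{k_j}\to\Gamma_0$. By Lemma 1(c), $\{QZ_{k_j}\}$ is bounded.

The ergodic theorem shows that $Z_k/k$ and $k^{-1}\sum_{j<k}Y_j$ converge w.p.1. By (W2), $E|\sum_{j<k}(Y_j-v)|^2\le12K^2k$, so the second limit is $v$. The first limit is annihilated by $Q$, by the recurrence just proved. By (3.2), it equals $(I-Q)v$. Now take expectations. Q.E.D.

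The next lemma is the main step.

**Lemma 3.** (i) *Let $\Gamma\in\mathcal C$ be tame, and suppose that $w=Q_\Gamma v\notin\mathcal N(\Gamma)$. Under every admissible law with $\Gamma_0=\Gamma$, we have $\langle w,Z_k\rangle\to\infty$ w.p.1.*

(ii) *Under every stationary admissible law with $\Gamma_0$ tame w.p.1, we have $Q_{\Gamma_0}v\in\mathcal N(\Gamma_0)$ w.p.1.*

*Proof.* Suppose that (i) holds whenever $\dim L(\Gamma)\ge d$. Then (ii) holds whenever $\dim L(\Gamma_0)\ge d$ w.p.1. To see this, condition on $\Gamma_0$ and note that $\langle w,Z_k\rangle=\langle w,QZ_k\rangle$ cannot tend to infinity, by Lemma 2.

We prove (i) by downward induction on $d=\dim L(\Gamma)$. For $d=r$, $w=0$ and there is nothing to prove. Let $d<r$, and assume (i), hence (ii), for all larger dimensions. Write

$$Q=Q_\Gamma,\qquad c=\operatorname{dist}(w,\mathcal N(\Gamma))>0,\qquad U(z)=\langle w,z\rangle.$$

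*Part 1. The drift far from $L(\Gamma)$.* Put $\mathcal O_R=\{\Gamma-z:z\in\Gamma,\ |Qz|\ge R\}$. We claim that there are $J$ and $R$ such that

$$E\,U(Z_J)\ge c^2J/2\tag{3.4}$$

for every admissible law with $\Gamma_0\in\mathcal O_R$ w.p.1.

If not, choose for each $j$ a law which violates (3.4) with $J=j$ and $R=j^2$, and average its shifts by $0,\dots,j-1$. Under the averaged law, $\Gamma_0\in\mathcal O_{j^2-2Kj}$. A weak limit of these laws is stationary and admissible. It satisfies $E\langle w,\Delta_0\rangle\le c^2/2$, and $\Gamma_0\in\bigcap_R\overline{\mathcal O_R}$ w.p.1.

By Lemma 1, $\Gamma_0$ is then tame, $\mathcal N(\Gamma_0)\subset\mathcal N(\Gamma)$, and $L(\Gamma_0)$ strictly contains $L(\Gamma)$. The induction hypothesis gives $w'=Q_{\Gamma_0}v\in\mathcal N(\Gamma)$. Since the two projections are nested,

$$\langle w,v-w'\rangle=|w|^2-|w'|^2=|w-w'|^2\ge c^2.$$

By (3.3), $E\langle w,\Delta_0\rangle\ge c^2$. This contradiction proves (3.4).

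*Part 2. Escape from a high level.* Now let $\Gamma_0=\Gamma$, and put $U_k=U(Z_k)$ and $b_0=R|w|$. If $|U_k|\ge b_0$, then $\Gamma_k\in\mathcal O_R$. So (3.4) gives

$$E[U_{k+J}-U_k\mid\mathcal G_k]\ge c^2J/2\quad\text{on }\{|U_k|\ge b_0\}.\tag{3.5}$$

The increments are bounded. By (3.5) and the strong law for martingale differences, $U_k\ge-b_0$ infinitely often w.p.1.

For small $\lambda>0$, the sequence $\exp(-\lambda U_{k+iJ})$, $i\ge0$, is a supermartingale until $U_{k+iJ}$ falls below $b_0$. Put $b_1=b_0+\lambda^{-1}\log2$. On $\{U_k\ge b_1\}$, such a fall has conditional probability at most $1/2$. If it does not occur, the strong law gives $U_j\to\infty$. Thus

$$P\{U_j\to\infty\mid\mathcal G_k\}\ge1/2\quad\text{on }\{U_k\ge b_1\}.\tag{3.6}$$

*Part 3. Reaching a high level.* Let $x\in\Gamma$ and $z\in\pi_\Gamma(y+w)$. Then $y+w-z\in\mathcal N(\Gamma)$ and $|y+w-z|\le|y+w-x|$. These two facts give

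$$|z-y|\ge c,\qquad U(z)-U(x)\ge\tfrac12\big(|z-y|^2-|x-y|^2\big).\tag{3.7}$$

Write $z_l=QZ_l$. Starting at time $k$ with $x_k=z_k$, we construct an adapted "guide" $x_l\in\Gamma\cap L(\Gamma)^\perp$ with $|x_l-z_l|\le\rho$. Call step $l$ *good* if

$$|Y_l-v-(x_l-z_l)|\le\theta.$$

By (W3), this has conditional probability at least $p(\theta)$. After a good step, (3.2) gives $z_{l+1}\in\pi_\Gamma(y+w)$, where $y=z_l+Q(Y_l-v)$ and $|y-x_l|\le\theta$.

If $\rho=0$, fix a rational $\theta\in(0,c/2]$ and put $x_{l+1}=z_{l+1}$. By (3.7), $U(x_{l+1})-U(x_l)\ge3c^2/8$.

If $\rho>0$, fix a rational $\theta\in(\rho/3,3\rho/8]$. There are two cases.

- If $|z_{l+1}-y|\ge\rho/2$, put $x_{l+1}=z_{l+1}$. By (3.7), $U(x_{l+1})-U(x_l)\ge7\rho^2/128$.
- Otherwise $|z_{l+1}-x_l|\le7\rho/8$. Put $t=\rho/(16|w|)$, and let $x_{l+1}$ be the lexicographically first point of $\pi_\Gamma(x_l+tw)$. Then $|x_{l+1}-x_l|\le\rho/8$, so $|x_{l+1}-z_{l+1}|\le\rho$. Applying (3.7) with $tw$ for $w$, $tc$ for $c$, and $y=x=x_l$ gives $U(x_{l+1})-U(x_l)\ge tc^2/2$.

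So each good step raises $U(x_l)$ by at least a fixed positive amount, while $U_l\ge U(x_l)-\rho|w|$. Hence a fixed number $J_1$ of consecutive good steps carries $U$ from any level at or above $-b_0$ to a level at or above $b_1$. By (3.6),

$$P\{U_j\to\infty\mid\mathcal G_k\}\ge p(\theta)^{J_1}/2\quad\text{on }\{U_k\ge-b_0\}.$$

The event on the right occurs for infinitely many $k$. Lévy's zero–one law now gives (i). Q.E.D.

## 4. PROOF OF THEOREM 1

Fix $\bar x\in G$, and put $v=\bar h(\bar x)$. For a closed set $F\subset G$, let $\mathcal N_F$ be the closed set of limits of proximal normals to $G$ at points of $G\setminus F$ tending to $\bar x$. Thus $\mathcal N_\emptyset=N_G(\bar x)$. Define the compact set

$$\mathcal V_F(\bar x)=\{V:\ v-V\in\mathcal N_F,\ \langle v-V,V\rangle=0\}.$$

**Lemma 4.** *Assume* (A1)–(A4). *Suppose that $\langle u,V\rangle>q$ for all $V\in\mathcal V_F(\bar x)$. Then there are $J$, $R$, $n_0$ and an open neighborhood $O$ of $\bar x$ such that, w.p.1, for $n\ge n_0$,*

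$$E_n\langle u,X_{n+J}-X_n\rangle\ge qJa_n\quad\text{on }\{X_n\in O,\ \operatorname{dist}(X_n,F)\ge Ra_n\}.\tag{4.1}$$

*Proof.* Suppose not. For each $j$, take $J=j$, $R=j^2$, and let $O$ be the ball of radius $1/j$ about $\bar x$. Take $n_0\ge j$ so large that $a_n\le j^{-2}$ and $|a_{n+k}/a_n-1|\le1/j$ for $n\ge n_0$ and $k\le j$. For some $n=n_j\ge n_0$, (4.1) fails on an event $A_j\in\mathcal F_n$ of positive probability.

Consider the law, given $A_j$, of the sequence

$$\Big(\frac{G-X_{n+k}}{a_{n+k}},\ Y_{n+k},\ \frac{X_{n+k+1}-X_{n+k}}{a_{n+k}}\Big),\qquad k\ge0.$$

Average its shifts by $0,\dots,j-1$, and let $\bar P$ be a weak limit as $j\to\infty$. It is stationary, and $\bar E\langle u,\Delta_0\rangle\le q$.

The law $\bar P$ is admissible. Condition (W1) follows from (1.1) and $a_{n+1}/a_n\to1$. The iterates which enter any fixed finite set of coordinates tend uniformly to $\bar x$. So (A3) gives (W2). Likewise, (A4) gives (W3) with $\theta+\delta$ in place of $\theta$ in the event, for every $\delta>0$, and hence (W3) itself.

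With $\bar P$-probability one, $\Gamma_0$ is a limit of sets $(G-x_j)/\alpha_j$, where

$$x_j\to\bar x,\qquad\alpha_j\to0,\qquad\operatorname{dist}(x_j,F)/\alpha_j\to\infty.$$

It is tame by Lemma 1(a), and $\mathcal N(\Gamma_0)\subset\mathcal N_F$ by (3.1). By Lemma 3(ii), the vector $V=v-Q_{\Gamma_0}v$ lies in $\mathcal V_F(\bar x)$. Then (3.3) gives $\bar E\langle u,\Delta_0\rangle>q$, a contradiction. Q.E.D.

*Proof of Theorem 1.* Write $\mathcal V=\mathcal V_\emptyset$.

*Part 1. A convex inclusion.* For each $J$ and each multiple $n$ of $J$, put

$$m_n^J=X_{n+J}-X_n-E_n(X_{n+J}-X_n).\tag{4.2}$$

These are martingale differences of size $O(a_n)$, so their sum converges w.p.1.

For rational $u$ and $q$, consider the set of $\bar x$ such that $\langle u,V\rangle>q$ on $\mathcal V(\bar x)$. Cover it by countably many of the neighborhoods given by Lemma 4 with $F=\emptyset$. Discard a null set, so that all the series converge and all of these countably many inequalities (4.1) hold.

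Let $x(\cdot)$ be a limit path, differentiable at $t$. Let $u$ and $q$ be rational, with $\langle u,V\rangle>q$ on $\mathcal V(x(t))$. For small $s>0$, the path stays in one of the chosen neighborhoods on $[t,t+s]$. Sum (4.1) over the corresponding blocks and pass to the limit. The martingale terms vanish, and we get

$$\langle u,x(t+s)-x(t)\rangle\ge qs.$$

Thus $\langle u,\dot x(t)\rangle\ge q$. Since $\mathcal V(x(t))$ is compact, separation shows that it is nonempty and that

$$\dot x(t)\in\operatorname{conv}\mathcal V(x(t)).\tag{4.3}$$

*Part 2. Removal of the convex hull.* For each stratum $M$, the set $\{t:x(t)\in M\}$ has at most countably many isolated points. At its other points, $\dot x(t)$ is tangent to $M$ if it exists. By (4.3), $\bar h(x)-\dot x\in\operatorname{conv}N_G(x)$. Hence (2.2) gives $\langle\bar h(x)-\dot x,\dot x\rangle=0$ for almost all $t$.

This says that $\dot x$ lies on the sphere with diameter $[0,\bar h(x)]$. The set $\mathcal V(x)$ lies on the same sphere. Each point of a sphere is an extreme point of the ball, so (4.3) forces $\dot x\in\mathcal V(x)$. This is (2.3). Q.E.D.

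## 5. CONVERGENCE TO LOCAL MINIMA

Let $\bar h=h_0+b$, where $h_0$ is $C^2$ on $R^r$ and $b\in R^r$. On a stratum $M$, define the tangential field $f_M(x)=P_{T_xM}\bar h(x)$. We add one assumption.

**(A5)** $\sum a_n^2<\infty$, $|a_{n+1}^{-1}-a_n^{-1}|\le K$, $|\beta_n|\le Ka_n$, and $E_n\varepsilon_n\varepsilon_n'\ge\sigma^2I$ for some $\sigma>0$.

The gains $a_n=a(n+1)^{-\gamma}$, $1/2<\gamma\le1$, are allowed.

**Theorem 3.** *Let $G$ be compact and tame, and let $h_0$ be $C^2$. For Lebesgue almost every $b$, the following hold for every algorithm* (1.1) *which satisfies* (A1)–(A5) *with $\bar h=h_0+b$.*

(i) *W.p.1 on the event that $X_n$ converges, its limit $\bar x$ has two properties. The vector $\bar h(\bar x)$ is a proximal normal to $G$ at $\bar x$. If $M$ is the stratum through $\bar x$, the Jacobian of $f_M$ at $\bar x$ has no eigenvalue with positive real part.*

(ii) *If $h_0=-\nabla H$, then $X_n$ converges w.p.1 to a strict local minimum of $H(x)-\langle b,x\rangle$ on $G$.*

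We use the following special case of the theorem of Brandière and Duflo [16, Theorem 1].

**(BD)** Let $z_{n+1}=z_n+a_n[f(z_n)+e_n+r_n]$, where $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Let $e_n$ and $r_n$ be $\mathcal F_{n+1}$-measurable, with $e_n$ uniformly bounded and $E_ne_n=0$. Suppose that $f$ is $C^2$ near $0$, that $f(0)=0$, and that $Df(0)$ has an eigenvalue with positive real part. Suppose that, w.p.1 on $\{z_n\to0\}$, $\sum|r_n|^2<\infty$ and the least eigenvalue of $E_ne_ne_n'$ has a positive lower limit. Then $P\{z_n\to0\}=0$.

*Proof. Part 1. The choice of $b$.* For each stratum, put

$$\Lambda_M=\{(x,\nu):x\in M,\ \nu\perp T_xM\}.$$

These are disjoint tame manifolds of dimension $r$. By (2.1), their union is closed.

On $\Lambda_M$, let $t(x,\nu)$ be the largest $t\in[0,1]$ with $x\in\pi_G(x+t\nu)$. Put $\tau=1/t(x,\nu)$ if $t(x,\nu)>0$, and $\tau=0$ otherwise. Let $\mathcal E$ be the union, over all strata, of $\overline{\Lambda_M}\setminus\Lambda_M$ and of the discontinuity points of $\tau$ on $\Lambda_M$. By (T1), $\dim\mathcal E<r$.

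Define $\Phi(x,\nu)=\nu-h_0(x)$. The set $\Phi(\mathcal E)$ is null, and by Sard's theorem so are the critical values of $\Phi$ on each $\Lambda_M$. Fix $b$ outside these sets.

The points of $\Phi^{-1}(b)\cap\Lambda_M$ are the pairs $(x,\bar h(x))$ with $f_M(x)=0$. The union of these sets over $M$ is compact. Its points are isolated, because $b$ is a regular value and they avoid $\mathcal E$. So it is finite. By (2.2), the set $S=\{x:\bar h(x)\in N_G(x)\}$ is finite.

Fix $\bar x\in S\cap M$ and put $v=\bar h(\bar x)$. Let $\Pi$ be the nearest point map onto $M$, which is $C^3$ near $\bar x$, and put $d(y)=|y-\Pi y|$. We record three properties.

(a) *The Jacobian of $f_M$ at $\bar x$ is nonsingular.* The map $x\mapsto(x,\bar h(x)-f_M(x))$ is an immersion of $M$ into $\Lambda_M$. Its composition with $\Phi$ is $b-f_M$, and $b$ is a regular value.

(b) *For $F=\bar M$, we have $v\notin\mathcal N_F$.* Indeed, $(\bar x,v)\notin\mathcal E$, so this pair is not in the closure of any other $\Lambda_{M'}$.

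(c) *The vector $v$ is a proximal normal at $\bar x$, and for some $\kappa>0$,*

$$U(y):=-\langle v,y-\Pi y\rangle\ge\kappa\,d(y)\qquad\text{for }y\in G\text{ near }\bar x.\tag{5.1}$$

To prove (c), note that $v\in N_G(\bar x)$. By (b), $(\bar x,v)$ is then a limit of points of $\Lambda_M$ at which $\tau\ge1$. By continuity, $1\le\tau\le\tau_0<\infty$ on a neighborhood of $(\bar x,v)$ in $\Lambda_M$. For $(x,\nu)$ in this neighborhood,

$$\langle\nu,y-x\rangle\le\tfrac12\tau_0|y-x|^2,\qquad y\in G.$$

For $y\notin M$ near $\bar x$ and small $\kappa$, take $x=\Pi y$ and $\nu=v-P_{T_xM}v+2\kappa(y-x)/|y-x|$. This gives (5.1).

*Part 2. The distance to $M$.* Put $d_n=d(X_n)$. We show that, for a small neighborhood $O$ of $\bar x$,

$$\sum_{\text{large }n}d_n^2<\infty\quad\text{w.p.1 on }\{X_n\in O\text{ for all large }n\}.\tag{5.2}$$

This is trivial if $G=M$ near $\bar x$. Otherwise, by (b), the compact set $\mathcal V_F(\bar x)$ does not contain $0$. On this set, $\langle v,V\rangle=|V|^2$. So Lemma 4 applies with $u=v$ and some $q>0$, and gives $J$, $R$ and $O$.

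Put $W_n=U(X_n)/a_n$. Since $v\perp T_{\bar x}M$, we have $\nabla U(\bar x)=-v$. Also $U(\bar x)=0$ and $|a_{n+J}^{-1}-a_n^{-1}|\le KJ$. After shrinking $O$, we therefore have, for large $n$ and $X_n\in O$,

$$\big|W_{n+J}-W_n+\langle v,X_{n+J}-X_n\rangle/a_n\big|\le qJ/2.$$

Thus the increments $W_{n+J}-W_n$ are bounded. If $W_n\ge R|v|$, then $d_n\ge Ra_n$, and (4.1) shows that their conditional mean is at most $-qJ/2$. It follows that, for some $\lambda>0$ and $\delta<1$,

$$E_ne^{\lambda W_{n+J}}\le\delta e^{\lambda W_n}+C\quad\text{on }\{X_n\in O\}.$$

Fix a large $n_1$, and let $I_n$ be the indicator of $\{X_l\in O,\ n_1\le l\le n\}$. Iterating along each residue class modulo $J$ gives $\sup_nE[I_ne^{\lambda W_n}]<\infty$. By (5.1), $E[I_nd_n^2]\le Ca_n^2$. Summation gives (5.2).

*Part 3. The motion along $M$.* Suppose that the Jacobian of $f_M$ at $\bar x$ has an eigenvalue with positive real part. Let $\varphi$ be a $C^4$ chart of $M$ with $\varphi(\bar x)=0$, and put $\Psi=\varphi\circ\Pi$. At points of $M$, $D\Psi$ annihilates the normal space.

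The reflection term $\nu_n=Y_n-(X_{n+1}-X_n)/a_n$ is a proximal normal at $X_{n+1}$, and $|\nu_n|\le K$. So (2.1), with $x=\Pi X_{n+1}$ and $y=X_{n+1}$, gives

$$D\Psi(X_n)\nu_n=O(d_n+a_n)\qquad\text{if }X_n\in O.$$

For $X_n\in O$, define the perturbed coordinate

$$z_n=\Psi(X_n)+a_nD\Psi(X_n)B_n.$$

Let $f$ be the field $f_M$ in the chart, so that $f(\varphi(x))=D\Psi(x)\bar h(x)$ for $x\in M$. By (A5), $a_{n+1}-a_n=O(a_n^2)$. When $X_n,X_{n+1}\in O$, Taylor's formula and (A3) give

$$z_{n+1}=z_n+a_n[f(z_n)+e_n+r_n],\qquad e_n=D\Psi(X_n)\varepsilon_n,\quad r_n=O(d_n+a_n).$$

When $X_n\notin O$, let $z_n$ be a fixed nonzero point and put $e_n=0$. Extend $f$ to the whole space, and define $r_n$ by the recursion in all remaining cases.

On $\{z_n\to0\}$, we have $X_n\in O$ for all large $n$. There $\sum|r_n|^2<\infty$ by (5.2). The covariance condition of (BD) holds by (A5), since $D\Psi$ is surjective near $\bar x$. Hence

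$$P\{X_n\to\bar x\}\le P\{z_n\to0\}=0.$$

*Part 4. Conclusion.* If $X_n$ converges, its limit is a constant limit path. By Theorem 1, it belongs w.p.1 to the finite set $S$. So (c) and Part 3 give (i).

In case (ii), put $H_b(x)=H(x)-\langle b,x\rangle$. Theorem 2 applies because $S$ is finite. The limit set of $\{X_n\}$ is connected, so $X_n$ converges to some $\bar x\in S$. The Jacobian of $f_M$ at $\bar x$ is minus the Hessian of $H_b|_M$. By (i) and (a), this Hessian is positive definite.

Since $\nabla H_b(\bar x)=-v$, (5.1) now gives, for some $c>0$ and all $y\in G$ near $\bar x$,

$$H_b(y)\ge H_b(\Pi y)+\tfrac12\kappa\,d(y)\ge H_b(\bar x)+c|\Pi y-\bar x|^2+\tfrac12\kappa\,d(y).$$

So $\bar x$ is a strict local minimum. Q.E.D.

*Remark.* Let $Y_n=-\nabla H(X_n)+b+\psi_n$, where $H$ is $C^3$ and the $\psi_n$ are independent and uniform on a ball centered at the origin. Take $a_n=a(n+1)^{-\gamma}$, $1/2<\gamma\le1$. Then (A1) and (A3)–(A5) hold, with $\rho=0$. So (ii) holds on every compact tame set, however small the radius of the ball.

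## 6. STATE DEPENDENT NOISE AND OBSERVATION AVERAGING

Let $P(\xi,d\xi'\mid x)$ be a transition function, measurable in $(x,\xi)$. Let $h(x,\xi)$ be bounded and measurable; no continuity of $h$ is assumed.

At stage $n$, hold the parameter at $X_n$ and run the chain for $m$ steps from the state $\xi_{n,0}$ at which the preceding stage ended. Use the averaged observation

$$Y_n=\frac1m\sum_{i=1}^mh(X_n,\xi_{n,i}).\tag{6.1}$$

The case $m=1$ is the Markov model of [1, Section 4]. Independent samples are included.

**(A6)** There is a bounded measurable $g(x,\xi)$, Lipschitz in $x$ uniformly in $\xi$, such that

$$\psi(x,\xi,\xi')=h(x,\xi')-\bar h(x)+g(x,\xi')-g(x,\xi)$$

has mean zero under $P(\xi,d\xi'\mid x)$, for all $x\in G$ and all $\xi$. Its covariance is at least $\sigma_0^2I$, where $\sigma_0>0$. Let $K_0$ be a bound for $|\psi|$ and $|g|$.

The function $g$ solves the Poisson equation. It plays the part of the sum used in [1] to perturb the Liapunov function.

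**Theorem 4.** *Assume* (A1), (A2), (A6), *and let*

$$m\ge480\,(K_0/\sigma_0)^4.\tag{6.2}$$

*Then* (6.1) *satisfies* (A3), (A4), *and the conditions on $\beta_n$ and $\varepsilon_n$ in* (A5). *Thus Theorems 1–3 apply, under their respective conditions on the gains and on $\bar h$.*

The constant in (6.2) is crude. What matters is that $m$ is fixed, and does not depend on the geometry of $G$, on the perturbation $b$, or on any required accuracy.

*Proof.* Write $\psi_i=\psi(X_n,\xi_{n,i-1},\xi_{n,i})$. Then

$$Y_n-\bar h(X_n)=\frac1m\sum_{i=1}^m\psi_i+\frac1m\big[g(X_n,\xi_{n,0})-g(X_n,\xi_{n,m})\big].\tag{6.3}$$

This is (A3), with

$$\varepsilon_n=\frac1m\sum_{i=1}^m\psi_i,\qquad B_n=\frac{g(X_n,\xi_{n,0})}m,\qquad\beta_n=\frac{g(X_{n+1},\xi_{n,m})-g(X_n,\xi_{n,m})}m.$$

Here $\beta_n=O(a_n)$ and $E_n\varepsilon_n\varepsilon_n'\ge(\sigma_0^2/m)I$.

For (A4), put $c=\sigma_0^2/(4K_0)\le K_0/4$. For a unit vector $u$, the variable $\langle u,\psi_i\rangle$ has conditional mean zero, conditional variance at least $\sigma_0^2$, and modulus at most $K_0$. So its negative part has conditional mean at least $2c$. Hence $\langle u,\psi_i\rangle\le-c$ with conditional probability at least $c/K_0$.

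Let $\rho=c/2$ and $|y|\le\rho$, and put $S_i=\sum_{l\le i}(\psi_l-y)$. With conditional probability at least $(c/K_0)^m$, we have $\langle S_{i-1},\psi_i\rangle\le-c|S_{i-1}|$ for all $i\le m$. On this event,

$$|S_i|^2\le|S_{i-1}|^2-c|S_{i-1}|+4K_0^2.$$

Thus $|S_i|$ does not increase when $|S_{i-1}|\ge4K_0^2/c$, and so $|S_m|\le4K_0^2/c+2K_0$. By (6.3) and (6.2),

$$|Y_n-\bar h(X_n)-y|\le\frac{4K_0^2/c+4K_0}{m}\le\frac{5K_0^2}{cm}\le\frac c6=\frac\rho3.$$

This is (A4). Q.E.D.

## 7. TWO EXAMPLES

Superscripts denote coordinates in this section.

*The support condition cannot be dropped.* Let $G\subset R^2$ consist of the three unit segments from the origin in the directions $u_0=(0,1)$ and $u_\pm=(\pm4/5,-3/5)$. Let $H(x)=-x^2$ and $|b|\le1/20$, so that $\bar h=u_0+b$.

Then $\langle\bar h,u_0\rangle>0$ and $\langle\bar h,u_\pm\rangle<0$. The cone $N_G(0)$ is the union of the three lines orthogonal to the segments. It follows that $S=\{u_0\}$.

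Let the errors be independent and identically distributed, with mean zero and a density concentrated within $1/20$ of the two points $(\pm5,0)$. Take $X_0=0$ and $a_n=1/(n+12)$. All of (A1)–(A5) hold except (A4). We claim that $X_{n+1}^2\le1.1a_n$ for all $n$.

If $X_n^2\le0$, the point to be projected has height at most $1.1a_n$, and the claim follows. Otherwise, by induction, $X_n=(0,ya_n)$ with $0<y\le1.2$. The inner product of $X_n+a_nY_n$ with $u_0$ is then at most $2.3a_n$. Its inner product with one of $u_\pm$ lies between $2.58a_n$ and $3.5a_n$. So it is projected onto a lower segment, and the claim again holds.

Thus the iterates never approach $S$, for any $|b|\le1/20$. By Theorem 4, averaging a suitable fixed number of observations makes them converge w.p.1 to $u_0$.

*The perturbation cannot be dropped.* Let $G=\{x\in R^2:x^1x^2=0,\ |x|\le1\}$ and $H(x)=(x^1)^2/8-x^2$. Let the errors $\psi_n$ be independent and uniform on the unit disc. Take $X_0=(1/2,0)$ and $a_n=1/(n+n_0)$. Then (A1)–(A5) hold.

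Define $x_0=1/2$ and $x_{n+1}=(1-a_n/4)x_n+a_n\psi_n^1$. The product $\gamma_n=\prod_{i<n}(1-a_i/4)$ is of the order of $(n_0a_n)^{1/4}$. The ratio $x_n/\gamma_n$ is a martingale with variance at most $C/n_0$. So, for large $n_0$, with probability at least $1/2$,

$$2a_n<\gamma_{n+1}/4\le x_{n+1}\le3\gamma_{n+1}/4\qquad\text{for all }n.$$

On this event, every projection is onto the horizontal axis, and $X_n=(x_n,0)\to0$. The origin belongs to $S$, but $(0,1)$ is a feasible direction of descent there. So $b=0$ is exceptional in Theorem 3, and $N_G$ cannot be replaced by the cone of proximal normals in Theorems 1 and 2.

## 8. WEAK CONVERGENCE

Give $C([0,\infty);R^r)$ a metric for uniform convergence on bounded intervals. Let $\mathcal S$ be the set of Lipschitz paths in $G$ which satisfy (2.3) for almost all $t$.

**Theorem 5.** *Assume* (A1)–(A4), *but not $\sum a_n^2<\infty$. Then $\operatorname{dist}(X^n(\cdot),\mathcal S)\to0$ in probability.*

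*Proof.* Square summability was used in the proof of Theorem 1 only for the martingale differences (4.2). Fix $J$ and $T$, and consider the partial sums of the $m_i^J$ over the indices with $t_n\le t_i\le t_n+T$. By Doob's inequality, their maximum has second moment at most $C(T+1)\sup_{i\ge n}a_i$, where $C$ depends on $J$. This tends to zero.

Any subsequence therefore has a further subsequence along which these maxima tend to zero w.p.1, for all integers $J$ and $T$. The proof in Section 4 shows that, w.p.1, all limit paths along it belong to $\mathcal S$. The $X^n(\cdot)$ lie in a fixed compact set of paths. So their distance to $\mathcal S$ tends to zero w.p.1 along the further subsequence, which proves the theorem. Q.E.D.
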